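# A Short Proof of the Convergence Rates for the Genetic Particle Approximation of the Kushner-Stratonovitch Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crişan, Del Moral and Lyons estimated the mean error of a genetic type particle filter with $N$ particles and $M$ time steps, for a diffusion observed on $[0,1]$ in independent white noise. We give a short proof of their theorem, including the two time discretization estimates which they quote. For bounded Lipschitz coefficients and test functions, and a signal scheme of strong order $1/2$, the error is $O(1/\sqrt M+\sqrt{M/N})$. For $\mathcal C_b^4$ data and a scheme of weak order one, such as Euler's, it is $O(1/M+\sqrt{M/N})$ in any dimension. The second bound holds at the mesh points, and also between them if the particles carry their current weights. The original statement omits the weak order and the weights, and examples show that neither can be dropped.

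**Keywords:** Non linear filtering, interacting particle systems, time discretization, Zakai equation, error bounds.

**Code A.M.S.:** 60G35, 93E11, 65C35.

## 1 Introduction

### 1.1 Background and Motivations

The purpose of this note is to simplify the error analysis of the particle filter studied by Crişan, Del Moral and Lyons in [3]. Their algorithm divides $[0,1]$ into $M$ steps, and at each step it resamples and moves $N$ particles. Their main result (Theorem 3.5 of [3], summarized there as Theorem 1.1) bounds the mean error by a sampling term of order $\sqrt{M/N}$ plus a time discretization term. The latter has order $1/\sqrt M$ for Lipschitz data and order $1/M$ for smooth scalar data.

We first recall how these terms have been estimated.

In [3] the sampling errors are propagated by random backward operators and arranged into a martingale. Fourth moments of the normalized weights are then estimated under the reference probability, and the Cauchy-Schwarz inequality leads back to the original one. Such semigroup methods are developed in [8], and they also underlie more recent work such as [9]. The elementary forward induction of [4] loses a fixed factor at each step, so it does not give the order $\sqrt{M/N}$.

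The time discretization estimates are not proved in [3]. The order $1/\sqrt M$ is taken from Korezlioglu and Runggaldier [10], and the order $1/M$ from Picard [14]. The second is the delicate one, because the likelihood itself is only approximated to order $1/\sqrt M$. The proofs of Picard, of Tanaka [17] and of Crisan and Ortiz-Latorre [6] find the missing cancellation through martingale representations conditional on the observations, combined in [6, 17] with Malliavin calculus. These works treat an exactly sampled signal, and they cover rougher data or higher orders than we need. For discretized signals see Talay [16] and Milstein and Tretyakov [13].

Our proof keeps all measures un-normalized until the last step, and it has two main points.

- For the sampling error we follow the total variation norm of the *second moment measure of the error*, averaged over the observations. One step of the algorithm multiplies this number by at most $e^{\|h\|^2/M}$, where $h$ is the observation function, and adds $O(1/N)$. A forward induction therefore suffices.
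- For the order $1/M$ we observe that the discretized filter solves exactly the mild Zakai equation of a piecewise constant signal. The two mild equations differ only in their deterministic transition kernels, and Gronwall's lemma compares them.

No random backward operators, fourth or negative moments of the weights, or anticipating calculus are needed.

The ingredients are not new. Un-normalized particle measures are due to Del Moral [7], and particle errors are averaged under the reference probability in [5] and [3]. Cérou, Del Moral and Guyader [2] study the tensor square of the un-normalized particle measure for fixed potentials. Theirs is the argument closest to our Proposition 3.1, where a scalar inequality replaces their expansion over coalescence times. Mild filtering equations go back to Kunita [12] and Szpirglas [15], and comparing mild equations by Gronwall's lemma is a familiar device for stochastic evolution equations. A link between Picard's scheme and a Zakai equation with frozen coefficient is noted in [17, Remark 2.4]. Our contribution is to combine these ideas into a short and complete proof.

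The note is organized as follows. Section 2 reduces the problem to un-normalized measures and proves both time discretization estimates. Section 3 bounds the sampling error and concludes.

### 1.2 Description of the Model and Statement of the Results

The signal $X$ and the observation $Y$ take values in $\mathbb R^p$ and $\mathbb R^q$. They solve, for $t\in[0,1]$,
$$dX_t=a(X_t)\,dt+b(X_t)\,d\beta_t,\qquad dY_t=h(X_t)\,dt+dV_t,\qquad Y_0=0 .$$
Throughout, $a,b,h$ are bounded and Lipschitz, $(\beta,V)$ is a standard Brownian motion, and $X_0$ is independent of it with law $\nu$. The optimal filter is $\pi_tf=E(f(X_t)\mid Y_s,\ s\le t)$. We denote by $T_t$ and $L$ the semigroup and the generator of $X$.

Vectors and matrices carry the Euclidean norm. We write $\|f\|$ for the supremum norm of $f$ and $k(f)$ for its Lipschitz constant. The space $\mathcal C_b^4$ consists of the functions whose derivatives of orders $0$ to $4$ are bounded and continuous, and $\|f\|_4$ is the largest of their supremum norms.

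Put $t_n=n/M$. The signal is approximated by a Markov chain $X^{(M)}_{t_n}$ started at $X_0$, with transition kernel $Q=P^{(M)}$. Only this kernel enters the algorithm, so we may take $(X,X^{(M)})$ independent of $V$. We use one or the other of the following conditions, in which $K$ and $K'$ do not depend on $M$.

**(H1)** $E|X_{t_n}-X^{(M)}_{t_n}|^2\le K/M$ for $0\le n\le M$.

**(W)** $\|Q^nf-T_{t_n}f\|\le K'\|f\|_4/M$ for $0\le n\le M$ and $f\in\mathcal C_b^4$.

Condition (H1) is the assumption of [3]. The example given there is the Euler scheme, for which $Q(x,\cdot)$ is the law of $x+a(x)/M+b(x)\beta_{1/M}$. It also satisfies (W) when $a,b\in\mathcal C_b^4$ (Lemma 2.3).

The weight functions are
$$g_{s,t}(x)=\exp\Big(h(x)^\star(Y_t-Y_s)-\tfrac12|h(x)|^2(t-s)\Big),\qquad g_n=g_{t_{n-1},t_n}.$$
Given $(X,X^{(M)},Y)$, the particle system $\xi$ evolves as follows. Conditionally on the earlier generations, $\xi^1_{t_n},\dots,\xi^N_{t_n}$ are independent with common law $\Phi_n$, where
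$$\Phi_0=\nu,\qquad \Phi_nf=\frac{\eta_{n-1}(g_n\,Qf)}{\eta_{n-1}(g_n)},\qquad \eta_n=\frac1N\sum_{i=1}^N\delta_{\xi^i_{t_n}}. \tag{1}$$
For $t\in[t_n,t_{n+1})$ we set
$$\pi^{M,N}_t=\eta_n,\qquad \widehat\pi^{M,N}_tf=\frac{\eta_n(g_{t_n,t}\,f)}{\eta_n(g_{t_n,t})}.$$
The first measure is the approximation of [3]. The second consists of the same particles with their current weights. The two coincide at the mesh points.

**Theorem 1.1** *Fix $c\in(0,1]$. Under (H1), for every bounded Lipschitz function $f$,*
$$cN^{1/2}\le M\le N^{1/2}\ \Longrightarrow\ \sup_{t\in[0,1)}E|\pi_tf-\pi^{M,N}_tf|\le \frac{C(f)}{N^{1/4}} .$$
*If $a,b,h,f\in\mathcal C_b^4$ and $Q$ is the Euler kernel, or any kernel satisfying (W), then*
$$cN^{1/3}\le M\le N^{1/3}\ \Longrightarrow\ \sup_{t\in[0,1)}E|\pi_tf-\widehat\pi^{M,N}_tf|\le \frac{C(f)}{N^{1/3}} .$$
*In particular $\pi^{M,N}$ satisfies the second bound at $t_0,\dots,t_{M-1}$. The constants do not depend on $M$ or $N$, and $p,q$ are arbitrary.*

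This follows from Theorem 3.2, which gives bounds for all $M$ and $N$. They improve on [3] in two respects: the sampling constant $2\sqrt2\,e^{12\|h\|^2}$ becomes $2\sqrt2\,e^{\|h\|^2/2}$, and the restriction $p=q=1$ is removed.

Three points of our statement are absent from the wording of [3]: the lower bound on $M$, condition (W), and the weights between mesh points in the second estimate. Remark 3.3 shows that the statement is false if any one of them is omitted.

## 2 The discrete time model and its error

### 2.1 Reduction to Un-normalized Measures

Let $|u|_2$ denote the norm of $u$ in $L^2([0,1])$, and put
$$\mathcal E(u)=\exp\Big(\int_0^1u_s^\star\,dY_s-\tfrac12|u|_2^2\Big),\qquad Z_t=\mathcal E\big(1_{[0,t]}\,h(X)\big).$$
The reference probability is $P_0=Z_1^{-1}P$. By Girsanov's theorem, under $P_0$ the process $Y$ is a Brownian motion independent of $(X,X^{(M)})$, and this pair keeps its law. The conditional law of $\xi$ is also unchanged, since $Z_1$ does not involve $\xi$.

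Let $\mathcal G_t$ be generated by the observations and the particles up to time $t$. By (1), under $P_0$ the pair $(Y,\xi)$ is independent of $(X,X^{(M)})$, and the increments of $Y$ after time $t$ are independent of $\mathcal G_t$. Write $E_0^Y$ for integration over $(X,X^{(M)})$ alone. The Kallianpur-Striebel formula (see [1]) reads
$$\pi_tf=\frac{\rho_tf}{\rho_t1},\qquad \rho_tf=E_0^Y\big(f(X_t)Z_t\big).$$

The following lemma is a form of a standard normalization argument. The denominator $\rho_t1$ is the density of $P$ on $\mathcal G_t$, so it cancels.

**Lemma 2.1** *Let $\mu$ be a $\mathcal G_t$-measurable positive measure with $0<\mu1<\infty$, and let $\eta=\mu/\mu1$. For bounded measurable $f$,*
$$E|\pi_tf-\eta f|\le E_0|\rho_tf-\mu f|+\|f\|\,E_0|\rho_t1-\mu1| .$$

**Proof:** For $\mathcal G_t$-measurable $W\ge0$ we have $E(W)=E_0(Z_tW)=E_0((\rho_t1)W)$. Take $W=|\pi_tf-\eta f|$ and use
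$$(\rho_t1)(\pi_tf-\eta f)=(\rho_tf-\mu f)-(\eta f)(\rho_t1-\mu1).\qquad\blacksquare$$

### 2.2 Time Discretization Estimates

Extend the chain to continuous time by $\bar X_t=X^{(M)}_{t_n}$ on $[t_n,t_{n+1})$, and define
$$\bar Z_t=\mathcal E\big(1_{[0,t]}\,h(\bar X)\big),\qquad \rho^M_tf=E_0^Y\big(f(\bar X_t)\bar Z_t\big).$$
Write $g\mu$ for the measure with density $g$ with respect to $\mu$. Then $\rho_0^M=\nu$ and, by the Markov property,
$$\rho^M_{t_n}=(g_n\,\rho^M_{t_{n-1}})Q,\qquad \rho^M_t=g_{t_n,t}\,\rho^M_{t_n}\quad\text{for }t\in[t_n,t_{n+1}). \tag{2}$$
For deterministic $u$ we have $E_0\mathcal E(u)=1$ and $E_0\mathcal E(u)^2=e^{|u|_2^2}$. Hence, by Jensen's inequality,
$$E_0(\rho_t1)^2\le e^{\|h\|^2},\qquad E_0(\rho^M_t1)^2\le e^{\|h\|^2}. \tag{3}$$

#### 2.2.1 Lipschitz data

**Proposition 2.2** *Assume (H1) and put $\kappa=\sqrt K+\|a\|+\|b\|$. For bounded Lipschitz $f$ and $t\in[t_n,t_{n+1})$,*
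$$E_0|\rho_tf-\rho^M_{t_n}f|\le\frac{\kappa\,k(f)+(\kappa\,k(h)+\|h\|)\,\|f\|}{\sqrt M}.$$

**Proof:** For deterministic $u,v$ and $w=v+\theta(u-v)$,
$$\frac{d}{d\theta}\,\mathcal E(w)=\mathcal E(w)\int_0^1(u_s-v_s)^\star(dY_s-w_s\,ds).$$
Under the probability $\mathcal E(w)P_0$ the integral is a centered Gaussian variable with variance $|u-v|_2^2$. Integration over $\theta\in[0,1]$ gives the classical bound $E_0|\mathcal E(u)-\mathcal E(v)|\le|u-v|_2$.

We apply it conditionally on the two signals, with $u=1_{[0,t]}h(X)$ and $v=1_{[0,t_n]}h(\bar X)$:
$$\begin{aligned}E_0|\rho_tf-\rho^M_{t_n}f|&\le E_0|f(X_t)\mathcal E(u)-f(\bar X_t)\mathcal E(v)|\\&\le k(f)\,E|X_t-\bar X_t|+\|f\|\,E|u-v|_2 .\end{aligned}$$
Now $|u-v|_2\le k(h)\,|X-\bar X|_2+\|h\|/\sqrt M$. Finally $E|X_s-\bar X_s|^2\le\kappa^2/M$ for every $s$, by (H1) and the boundedness of $a$ and $b$. ∎

#### 2.2.2 Smooth data

In this subsection $a,b,h\in\mathcal C_b^4$, and $C$ denotes constants which do not depend on $M$, on the time variables or on the test function. We use one textbook property of the signal:
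$$\|T_tf\|_4\le C\|f\|_4,\qquad t\in[0,1]. \tag{4}$$
Indeed, the solution started at $x$ is four times continuously differentiable in $x$ in every $L^r$ with $r<\infty$ (see [11, Section 2.8]). Its derivatives solve linear equations with bounded coefficients, forced by products of lower derivatives, so their moments are bounded uniformly in $t$ and $x$. The chain rule gives (4).

For completeness we include the usual proof that the Euler scheme has weak order one (cf. [16]).

**Lemma 2.3** *The Euler kernel satisfies (W).*

**Proof:** For $\varphi\in\mathcal C_b^4$, two applications of Dynkin's formula give
$$|T_{1/M}\varphi(x)-\varphi(x)-L\varphi(x)/M|\le\|L^2\varphi\|/(2M^2)\le C\|\varphi\|_4/M^2 .$$
The same argument for the diffusion with constant coefficients $a(x),b(x)$ gives the same expansion for $Q\varphi(x)$. Thus $\|(Q-T_{1/M})\varphi\|\le C\|\varphi\|_4/M^2$. We conclude by (4) and the identity
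$$Q^n-T_{t_n}=\sum_{j=0}^{n-1}Q^{n-1-j}(Q-T_{1/M})T_{t_j}.\qquad\blacksquare$$

**Proposition 2.4** *Assume that $a,b,h\in\mathcal C_b^4$ and that (W) holds. For $f\in\mathcal C_b^4$ and $t\in[0,1)$,*
$$E_0|\rho_tf-\rho^M_tf|^2\le C\,\|f\|_4^2/M^2 .$$

**Proof:** The process $\bar X$ is Markov, with transition kernels $Q_{s,t}=Q^j$, where $j=\lfloor Mt\rfloor-\lfloor Ms\rfloor$. Put $R_{s,t}=T_{t-s}-Q_{s,t}$. Since $|t-s-t_j|\le1/M$, condition (W) gives
$$\|R_{s,t}f\|\le\big(\|Lf\|+K'\|f\|_4\big)/M\le C\|f\|_4/M. \tag{5}$$

Multiply the equation $Z_t=1+\int_0^tZ_s\,h(X_s)^\star dY_s$ by $f(X_t)$ and apply $E_0^Y$. Because $X$ is independent of $Y$, both operations pass under the stochastic integral. (This is clear for step integrands, and it extends by the Itô isometry.) Do the same for $\bar X$ and $\bar Z$. The Markov property at time $s$ then yields the two mild equations
$$\begin{aligned}\rho_tf&=\nu T_tf+\int_0^t\rho_s(h^\star\,T_{t-s}f)\,dY_s,\\ \rho^M_tf&=\nu Q_{0,t}f+\int_0^t\rho^M_s(h^\star\,Q_{s,t}f)\,dY_s .\end{aligned}$$
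Their difference is
$$(\rho_t-\rho^M_t)f=\nu R_{0,t}f+\int_0^t\rho^M_s(h^\star R_{s,t}f)\,dY_s+\int_0^t(\rho_s-\rho^M_s)(h^\star\,T_{t-s}f)\,dY_s . \tag{6}$$

Let $D(t)$ be the supremum of $E_0|(\rho_s-\rho^M_s)f|^2$ over $s\le t$ and $\|f\|_4\le1$. This function is nondecreasing, and it is bounded by (3). Take $\|f\|_4\le1$ in (6) and use the Itô isometry. By (3) and (5), the first two terms have second moments at most $C/M^2$. In the third term, each component of $h\,T_{t-s}f$ has $\mathcal C_b^4$ norm at most $C$, by (4). Therefore
$$D(t)\le\frac C{M^2}+C\int_0^tD(s)\,ds ,$$
and Gronwall's lemma ends the proof. ∎

## 3 The Particle System and its Error

### 3.1 Description of the un-normalized particle measures

Following [7], we give the $n$-th generation the total mass
$$U_n=\prod_{j=1}^n\eta_{j-1}(g_j),\qquad U_0=1 .$$
For $t\in[t_n,t_{n+1})$ we define the $\mathcal G_t$-measurable measure
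$$\rho^{M,N}_t=U_n\,g_{t_n,t}\,\eta_n .$$
Normalizing $\rho^{M,N}_{t_n}$ gives $\pi^{M,N}_t$, and normalizing $\rho^{M,N}_t$ gives $\widehat\pi^{M,N}_t$.

By (1) we have $U_n\Phi_n=(g_n\,\rho^{M,N}_{t_{n-1}})Q$. Comparing with (2), we see that the error $e_n=\rho^{M,N}_{t_n}-\rho^M_{t_n}$ obeys the linear recursion
$$e_0=\varepsilon_0,\qquad e_n=(g_n\,e_{n-1})Q+\varepsilon_n,\qquad\text{where }\ \varepsilon_n=U_n(\eta_n-\Phi_n). \tag{7}$$

### 3.2 Error bounds and rates of convergence

#### 3.2.1 The sampling error

**Proposition 3.1** *For any Markov kernel $Q$, any bounded measurable $f$ and any $t\in[0,1)$,*
$$E_0|\rho^{M,N}_tf-\rho^M_tf|^2\le 2\,e^{\|h\|^2}\,\frac MN\,\|f\|^2 .$$

**Proof:** For a random signed measure $\mu$ with square integrable total variation, put
$$v(\mu)=\sup_{\|F\|\le1}E_0\iint F(x,z)\,\mu(dx)\,\mu(dz),$$
where $F$ ranges over deterministic measurable functions. Clearly $E_0(\mu f)^2\le v(\mu)\|f\|^2$ and $v(\mu Q)\le v(\mu)$. If $\mu$ is positive, then $v(\mu)=E_0(\mu1)^2$.

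*Weighting.* Under $P_0$ the function $g_{s,t}$ is independent of $\mathcal G_s$, and
$$E_0\big(g_{s,t}(x)\,g_{s,t}(z)\big)=e^{(t-s)\,h(x)^\star h(z)}\le e^{(t-s)\|h\|^2}.$$
If $\mu$ is $\mathcal G_s$-measurable, we may integrate out $Y_t-Y_s$ first and absorb this deterministic factor into $F$. Thus
$$v(g_{s,t}\,\mu)\le e^{(t-s)\|h\|^2}\,v(\mu). \tag{8}$$
Since $U_n$ is the mass of $g_n\,\rho^{M,N}_{t_{n-1}}$, it follows by induction that $E_0U_n^2\le e^{t_n\|h\|^2}$.

*Sampling.* Condition on $Y$ and on the generations before the $n$-th. This fixes $U_n$, $\Phi_n$ and $(g_ne_{n-1})Q$. The measure $\varepsilon_n$ is then centered, so the cross terms in $e_n\otimes e_n$ have mean zero. The new particles are independent, so for $\|F\|\le1$ the conditional mean of $(\varepsilon_n\otimes\varepsilon_n)(F)$ is
$$\frac{U_n^2}N\Big(\int F(x,x)\,\Phi_n(dx)-(\Phi_n\otimes\Phi_n)(F)\Big)\le\frac{2U_n^2}N .$$

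Combining this with (7) and (8), we obtain
$$v(e_0)\le\frac2N,\qquad v(e_n)\le e^{\|h\|^2/M}\,v(e_{n-1})+\frac2N\,e^{t_n\|h\|^2}.$$
Hence $v(e_n)\le2(n+1)\,e^{t_n\|h\|^2}/N$. For $t\in[t_n,t_{n+1})$ we have $\rho^{M,N}_t-\rho^M_t=g_{t_n,t}\,e_n$ and $n+1\le M$, so one more use of (8) gives the result. ∎

#### 3.2.2 Rates of convergence

We can now prove the theorem of Crişan, Del Moral and Lyons.

**Theorem 3.2** *Let $M,N\ge1$ and $C_2=2\sqrt2\,e^{\|h\|^2/2}$.*

*(i) Assume (H1), and put $C_1=\kappa+2\kappa\,k(h)+2\|h\|$ with $\kappa$ as in Proposition 2.2. For every bounded Lipschitz function $f$,*
$$\sup_{t\in[0,1)}E|\pi_tf-\pi^{M,N}_tf|\le\frac{C_1}{\sqrt M}\big(\|f\|+k(f)\big)+C_2\sqrt{\frac MN}\,\|f\| . \tag{9}$$

*(ii) Assume that $a,b,h\in\mathcal C_b^4$ and that $Q$ is the Euler kernel, or any kernel satisfying (W). There is a constant $C_3$, independent of $M$ and $N$, such that for every $f\in\mathcal C_b^4$,*
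$$\sup_{t\in[0,1)}E|\pi_tf-\widehat\pi^{M,N}_tf|\le\frac{C_3}M\,\|f\|_4+C_2\sqrt{\frac MN}\,\|f\| . \tag{10}$$
*In particular, the right side of (10) bounds $E|\pi_{t_n}f-\pi^{M,N}_{t_n}f|$ for $0\le n<M$.*

**Proof:** Let $t\in[t_n,t_{n+1})$. Put $s=t_n$ in case (i) and $s=t$ in case (ii), and apply Lemma 2.1 with $\mu=\rho^{M,N}_s$. For $\varphi=f$ and for $\varphi=1$, Proposition 3.1 gives
$$E_0|\rho_t\varphi-\mu\varphi|\le E_0|\rho_t\varphi-\rho^M_s\varphi|+\frac{C_2}2\sqrt{\frac MN}\,\|\varphi\| .$$
The first term on the right is bounded by Proposition 2.2 in case (i), and by Lemma 2.3 and Proposition 2.4 in case (ii). ∎

Theorem 1.1 follows on inserting the two ranges of $M$ in (9) and (10).

**Remark 3.3:** Two examples with $p=q=1$ explain where our statements depart from the wording of [3].

(a) Take $a=b=0$, let $\nu$ be uniform on $\{-1,1\}$, and let $f(x)=h(x)=\sin(\pi x/2)$. The Euler scheme is exact, and $\pi_tf=\tanh Y_t$ with $Y_t=tX_0+V_t$. At $t=1/(2M)$ the variable $\pi_t^{M,N}f=\eta_0f$ is centered and independent of $Y$. By Jensen's inequality, for every $N$,
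$$E|\pi_tf-\pi^{M,N}_tf|\ge E|\tanh Y_t|\ge P(V_1\ge1)\,\tanh\frac1{\sqrt{2M}} .$$
So an upper bound on $M$ alone implies no rate in $N$. Also, (10) fails between mesh points if $\widehat\pi^{M,N}$ is replaced by $\pi^{M,N}$.

(b) Take $a=b=h=0$, $\nu=\delta_0$ and $Q(x,\cdot)=\delta_{x+M^{-3/2}}$. Then (H1) holds with $K=1$, and the error at $t_n$ is $|f(t_n/\sqrt M)-f(0)|$ for every $N$. The choice $f=\sin$ shows that (H1) cannot replace (W) in (ii), even at mesh points. The choice $f(x)=\min(\sqrt{|x|},1)$ shows that the rate in (i) does not extend to all bounded continuous functions. Theorem 3.5 of [3] likewise assumes that $f$ is Lipschitz.

## Concluding Remarks

Apart from the smoothness property (4) of the signal semigroup, which is needed only for the order $1/M$, the proof uses nothing beyond basic Itô calculus, Girsanov's theorem and Gronwall's lemma. Proposition 3.1 requires only that $h$ be bounded and measurable, so it applies to a Markov chain on any state space.

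The argument is short because it averages over the observations from the start. For the same reason it does not give the quenched bounds, for a fixed observation path, which [3] establishes on the way to its main theorem.
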